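\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Risk}{\mathfrak{R}}
\newcommand{\tail}{\operatorname{tail}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\round}{\operatorname{round}}
\newcommand{\ur}{\underline{r}}
\allowdisplaybreaks

\begin{document}
\title{Fast and Optimal Tensor Completion of Any Order\\ via Sequential Importance Sketching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
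We study the estimation of an order-$d$ tensor of low Tucker, tensor-train or hierarchical Tucker rank from $n$ noisy entries that may be chosen sequentially. Suppose the model has $m$ parameters and ranks of order $r$, the entries are bounded by $B$, and the noise variance is $\sigma^2$. For fixed $d$ we show that the minimax risk is of order $\min\{B^2,(\sigma^2m+B^2r)/n\}$. A polynomial-time procedure attains it once $n$ exceeds $m$ by at most a logarithmic factor. No assumption on incoherence, condition number or signal strength is made, so the statistical--computational gap of tensor completion disappears. Any design fixed in advance loses a factor of the side length in the term $B^2r/n$. The cost of the procedure is polynomial in $d$. When the modes are long, a variant has risk $O(\sigma^2m\log^2d/n)$, and we prove that one factor $\log d$ is necessary. When the signal is strong, one more regression step attains the sharp constant, which is the number of degrees of freedom.
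\end{abstract}

\section{Introduction}

Low-rank models describe the $p^d$ entries of an order-$d$ tensor by a number $m$ of parameters that grows only linearly in $p$. One would like an estimator that runs in polynomial time, needs about $m$ observations, and has mean-squared error about $\sigma^2m/n$. The ISLET procedure of Zhang, Luo, Raskutti and Yuan \cite{islet} reaches this error, with the exact constant, for Tucker regression under Gaussian design. At order three it requires $n\gtrsim p^{3/2}r$ and singular values well above the noise. Its authors asked whether this sample size is necessary. They also asked whether importance sketching extends to the hierarchical Tucker and tensor-train formats, in which a large order is affordable, and what it can do for tensor completion.

For independent observations there is strong evidence that efficient algorithms need about $p^{d/2}$ samples \cite{bm,lz}. In many uses of high-order tensors, such as computer experiments and parametric simulation, the statistician decides which entry to observe next. This paper determines what can be achieved in that setting. The responses are used to choose the observations as well as the sketching directions.

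\subsection{Problem Statement}

Let $\Omega=[p_1]\times\cdots\times[p_d]$ with $d\ge2$, and let $D=|\Omega|$. We regard a tensor as a function on $\Omega$ and observe
\begin{equation}\label{eq:model}
y_j=\A(\omega_j)+\varepsilon_j,\qquad j=1,\dots,n .
\end{equation}
The index $\omega_j$ may depend on earlier observations and on internal randomness. The errors are i.i.d.\ with mean zero and variance at most $\sigma^2$. The loss is $\|\widehat\A-\A\|^2$, where $\|\cdot\|$ is the norm of $L^2(\mu)$. Unless stated otherwise, $\mu$ is the uniform probability measure on $\Omega$. Model \eqref{eq:model} is tensor regression with parameter $\A/\sqrt D$ and covariates $\sqrt D\,e_{\omega_j}$. These have the same energy as Gaussian covariates, so our risks are on the scale of \cite{islet}.

A \emph{dimension tree} has root $o=[d]$ and leaves $\{1\},\dots,\{d\}$. Each internal node is partitioned by its children, of which there are between $2$ and $\Delta$. Each node $t\ne o$ carries a rank $r_t\ge1$, and $r_o=1$. Let $\M_t(\A)$ be the matricization whose rows are indexed by the modes in $t$. The parameter space is
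\[
\F(B)=\{\A:\ \|\A\|_\infty\le B,\ \ \rank\M_t(\A)\le r_t\text{ for all }t\ne o\}.
\]
Put $q_t=p_k$ if $t=\{k\}$, and otherwise let $q_t$ be the product of the ranks of the children of $t$. The number of parameters and the number of degrees of freedom are
\[
m=\sum_t q_tr_t,\qquad m_0=m-\sum_{t\ne o}r_t^2 .
\]
The Tucker format is the tree of depth one, and hierarchical Tucker formats are binary trees. Tensor trains of rank $r$ lie in a model with internal nodes $\{1,\dots,k\}$ and $m\le2r^2\sum_kp_k$. Tensors of CP rank $r$ have all matricization ranks at most $r$.

We write $\bar r$, $\ur$ and $r_+$ for the maximum, minimum and sum of the $r_t$ over $t\neq o$. We assume $r_e^2\le q_tr_t$ whenever $e$ is $t$ or a child of $t$. A rank that violates this can be lowered without changing $\F(B)$. Finally, $\Risk_n$ denotes the minimax risk over $\F(B)$ under $N(0,\sigma^2)$ noise, among all sequential designs and all estimators.

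\subsection{Our Contributions}

\begin{Theorem}[Informal]\label{th:informal}
Let all sides equal $p$ and all ranks equal $r\ge2$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For fixed $d$ and $m\log(2+\min\{n,B^2/\sigma^2\})\lesssim n\le D/4$,
\[
\Risk_n\asymp\min\Big\{B^2,\ \frac{\sigma^2m+B^2r}{n}\Big\}.
\]
Every design fixed in advance has risk at least of order $B^2pr/n$.
\item For binary trees of any order, if $p$ is large and $n\gtrsim d^6m\log n$,
\[
\min\Big\{B^2,\frac{\sigma^2m\log d}{n}\Big\}\ \lesssim\ \Risk_n\ \lesssim\ \frac{\sigma^2m\log^2d}{n},
\]
with absolute constants.
\item For fixed $d$ and $r$, suppose $B^2+\sigma^2\log n=O(\sigma^2p)$, $n\gg p\log p$ and $p\to\infty$. On tensors whose nonzero squared singular values are $\gg\sigma^2m/n$, the minimax risk is $(1+o(1))m_0\sigma^2/n$.
\end{enumerate}
All upper bounds are attained in time polynomial in $m$ and $n$.
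\end{Theorem}

Part (a) says that sequentially chosen entries achieve the parametric rate from about $m$ observations, for every bounded low-rank tensor. Spiky tensors cost only the additive term $B^2r/n$, which does not involve $p$. To our knowledge this rate is new even for matrices. It follows from an oracle inequality that holds for every bounded tensor (Theorem \ref{th:oracle}).

Part (b) rests on a second idea. Methods that examine one mode at a time must estimate each mode $d$ times more accurately than the target, with a fraction $1/d$ of the data. We construct a design in which one observation serves many modes at once. The lower bound shows that, without a signal strength condition, the degrees of freedom understate the risk by a factor that grows with $d$. Part (c) recovers the constant of \cite{islet} for completion, without incoherence.

\subsection{Related Literature}

Under uniform sampling, near-optimal rates are known for the Tucker format \cite{xyz} and for tensor trains \cite{clx}, and efficient inference is studied in \cite{mx}. Their polynomial-time guarantees assume incoherence, a strong signal and about $p^{d/2}$ observations. Structured or adaptive designs reduce the sample size to nearly linear in $p$. Examples are the adaptive method of \cite{ks}, the Cross scheme \cite{cross}, the CP method of \cite{deli}, and wedge sampling \cite{wedge}. These results need incoherence, or nondegeneracy of the sampled fibers. The most recent of them \cite{wedge} obtains $\widetilde O(p)$ samples for fixed rank, order, incoherence and condition number, with a signal-to-noise condition when there is noise.

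In numerical analysis the standard tool is cross approximation \cite{ot}, whose error bounds depend on the selected index sets \cite{qin}. The closest algorithms to our first one are the leaves-to-root principal component methods of \cite{nouy,hnp}. The bounds in \cite{hnp} assume that the empirical principal subspaces are accurate, and their constants grow exponentially with the depth of the tree. Similar sweeps are used in quantum tomography \cite{cramer}.

Several ingredients are borrowed. Length-squared sampling is from \cite{fkv}, and its repeated use on a residual is from \cite{drvw}. Products of two observations from a common column also underlie \cite{wedge}. We use leverage sampling as in \cite{cm}, and hierarchical truncation \cite{gras}. Waiting times were used to estimate probabilities and their reciprocals in \cite{haldane,nb}. The design for large orders was suggested by LT codes \cite{luby} and by seeded compressed sensing \cite{seed}. A factor $\log d$ is familiar from the spiked tensor model \cite{mr}. Our final step regresses on the tree analogue of the sketching space of \cite{islet}.

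\subsection{Organization}

Section \ref{sec:procedure} describes the procedures. Section \ref{sec:oracle} gives the oracle inequality, and Section \ref{sec:minimax} gives the minimax results. Section \ref{sec:discussion} lists what remains open. Proofs and technical lemmas are in the appendices.

\section{Our Procedure}\label{sec:procedure}

\subsection{Notation and Preliminaries}

The tree, the ranks, $B$ and $\sigma$ are inputs. Constants $C,c,C_1,\dots$ depend at most on $\Delta$. We put
\[
\tau^2=B^2+\sigma^2\log n,\qquad \ell=\log\big(2+\min\{n,B^2/\sigma^2\}\big).
\]
Let $\mu=\bigotimes_k\mu_k$ be a product probability measure with full support, and let $\mu_t$ be its marginal on the modes in $t$. Densities are taken with respect to $\mu$ or its marginals unless another measure is named. We view $\M_t(\A)$ as the operator $L^2(\mu_{t^c})\to L^2(\mu_t)$ with kernel $\A$, so that $\|\M_t(\A)\|_F=\|\A\|$. Let $\tail_t(\A,s)$ be its squared Frobenius distance to the operators of rank at most $s$. An operator on some of the modes acts on a tensor as the identity on the other modes. The subscript $-k$ denotes a product over all modes except $k$. We write $|\cdot|$ for the Euclidean norm of a vector and for the total mass of a measure.

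A \emph{nested family} consists of subspaces $U_t\subseteq V_t\subseteq L^2(\mu_t)$ for $t\ne o$, together with $V_o$. Here $V_t=L^2(\mu_t)$ at a leaf, and otherwise $V_t$ is the tensor product of the $U_c$ over the children $c$ of $t$. We write $P_V$ for the orthogonal projection onto $V$. For a tensor $\Y$, visit children before parents and let $U_t$ be the leading left singular subspace of $\M_t(P_{V_t}\Y)$, of dimension $\min\{r_t,\dim V_t\}$. Put $\round(\Y)=P_{V_o}\Y$. This is the hierarchical truncation of \cite{gras}. It has ranks at most $r_t$, and Lemma \ref{lm:nested} gives
\begin{equation}\label{eq:round}
\|\Y-\round(\Y)\|^2\le\sum_{t\ne o}\tail_t(\Y,r_t).
\end{equation}
There are at most $2d-2$ nodes $t\ne o$.

\subsection{Sketching the Residual}

\textbf{Algorithm 1} works in rounds. A round starts from an accuracy $\delta\in(0,B^2]$ and an estimate $\G$ with ranks at most $r_t$ and $\|\G\|\le B$. Let $\cH=\A-\G$. An observation at $\omega$ gives the noisy value $y-\G(\omega)$ of $\cH(\omega)$.

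\begin{enumerate}[label=Step \arabic*,leftmargin=*]
\item (Finding important slices) Let $\Gamma=2(B^2+\G^2)$, $Z=\int\Gamma\,d\mu$ and $\nu=\Gamma/Z$. A \emph{trial} at $\omega$ is the test of Lemma \ref{lm:test} with
\[
u=\cH(\omega)/\sqrt{\Gamma(\omega)},\qquad \kappa=\sigma/B,\qquad L=\lceil\log_4(Z/\delta)\rceil .
\]
Given a set $S$ of modes, write $\omega=(x,z)$, where $z$ collects the coordinates in $S$, and put $\cH_z=\cH(\cdot,z)$. A \emph{weighted pivot} $(z,w)$ is generated as follows.
\begin{enumerate}[label=(\roman*)]
\item Draw $\omega$ from $\nu$ until a trial succeeds, and keep the part $z$ of the last draw.
\item Draw $x$ from $\nu(\cdot\mid z)$ until a trial at $(x,z)$ succeeds. Let $K$ be the number of draws.
\item Draw from $\nu$ until three trials have succeeded. Let $K'$ be the number of draws.
\end{enumerate}
Set $w=2K/\{(K'-1)\nu(z)\}$, where $\nu(z)$ is the marginal density.

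\item (Estimating the sketching directions) Build a nested family, visiting children before parents. At $t\ne o$, let $\phi$ be the vector of an orthonormal basis of $V_t$ and let $q=\dim V_t$. A \emph{sketch} of $\cH_z$ is the average of $\lceil q(1+\sigma^2/\delta)\rceil$ independent copies of
\begin{equation}\label{eq:sketch}
q\,\{y-\G(x,z)\}\,\phi(x)/|\phi(x)|^2 ,
\end{equation}
where $x$ has density $|\phi|^2/q$ and $y$ is observed at $(x,z)$. Draw $N_t=C_1d^4r_t$ weighted pivots $(z_i,w_i)$ with $S=t^c$. Compute two independent sketches $\widehat g_i,\widehat g_i'$ of each $\cH_{z_i}$, and let $\widehat\Sigma_t$ be the symmetric part of $N_t^{-1}\sum_iw_i\widehat g_i\widehat g_i'^{\top}$. Its leading $\min\{2r_t,q\}$ eigenvectors span $U_t$.

\item (Assembling the estimate) At the root, where there is no $z$, average $N_o=C_1d^4$ sketches of $\cH$. This gives the coefficients of a tensor $\widehat\cH\in V_o$. The new estimate is $\round(\G+\widehat\cH)$, rescaled to norm $B$ if its norm is larger.
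\end{enumerate}

The \emph{cost} is the number of observations plus the number of trials. We show below that a round has expected cost at most
\begin{equation}\label{eq:cost}
Cd^4\{m+(\sigma^2m+\tau^2r_+)/\delta\}.
\end{equation}
A round is abandoned, and $\G$ is kept, when its cost is about to exceed eight times this bound. Starting from $\G=0$, we run one round for each $\delta=B^2,B^2/2,B^2/4,\dots$ that is at least
\begin{equation}\label{eq:deltan}
\delta_n=C_2d^4(\sigma^2m+\tau^2r_+)/n .
\end{equation}

\subsection{Sharing Observations among Modes}

In \textbf{Algorithm 2} each coordinate of an observation is drawn afresh with probability about $\rho$. Otherwise it comes from a small set of seeds, on which the tensor can be learned cheaply. Subspaces found earlier let us interpret the fresh coordinates, so one observation informs about $\rho d$ modes. The fraction $\rho$ doubles at each stage. Let $\mu$ be uniform and put
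\begin{gather*}
J=\lceil5\log_2d\rceil,\qquad n'=\lfloor n/(4J+4)\rfloor,\qquad \delta_*=C_3d^{18}\bar r\tau^2/n,\\
N'=d^{12}\bar r,\qquad N''=d^7(2\bar rJ)^2 .
\end{gather*}
If $\delta_*>B^2$, return $0$. Otherwise compute a pilot $\G$ by Algorithm 1 with budget $\lfloor n/4\rfloor$, and put $\cH=\A-\G$. We maintain operators $0\preceq Q_k\preceq I$ on $L^2(\mu_k)$, initially zero. Let $P_k$ be the projection onto the range of $Q_k$. For $\rho=2^{-J},\dots,1/4,1/2$, do the following.

\begin{enumerate}[label=Step \arabic*,leftmargin=*]
\item (Seeds) For each $k$, draw $N'$ weighted pivots with $S=\{k\}$ and accuracy $\delta_*$. Let $\widehat\mu_k$ put mass $w_i/N'$ at $z_i$. On $[p_k]\times\{0,1\}$, let $\widetilde\mu_k$ equal $(1-\rho)\widehat\mu_k$ on copy $0$ and $\rho\mu_k$ on copy $1$. Let $\Lambda_k$ act on $L^2(\widetilde\mu_k)$ as the identity on copy $0$ and as $Q_k^{1/2}$ on copy $1$. Define $R_ku=\Lambda_k(u,u)$, $R=\bigotimes_kR_k$ and $\widetilde\mu=\bigotimes_k\widetilde\mu_k$.

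\item (Estimating $R\cH$ on a small grid) Let $\zeta_k=(1+|\phi|^2/\rank Q_k)/2$, where $\phi$ is an orthonormal basis of the range of $Q_k$. If $Q_k=0$, let $\zeta_k=1$. Draw $N''$ points $x$ from $\zeta_k$, and let $\mu_k'$ put mass $1/\{N''\zeta_k(x)\}$ at each. Let $M_k'$ be multiplication by $\mu_k'/\mu_k$. Define $R_k'u=\Lambda_k(u,M_k'u)$, $R'=\bigotimes_kR'_k$ and
\[
\bar\mu=\bigotimes_k\big\{(1-\rho)\widehat\mu_k+\rho\,\|P_kM_k'P_k\|_{\rm op}\,\mu_k'\big\}.
\]
Run Algorithm 1 with budget $n'$ on the support of $\bar\mu$, with the measure $\bar\mu/|\bar\mu|$. Extend its output by zero to a tensor $\widetilde\A$, with $\widetilde\A=0$ if $\bar\mu=0$. Set $\Y=R'(\widetilde\A-\G)$.

\item (Regression for all modes at once) Let $W_k$ be the vector of an orthonormal basis of the row space of $\M_k(\Y)$ in $L^2(\widetilde\mu_{-k})$. It has at most $2r_k$ components. Put $\psi_k=\Lambda_{-k}W_k$, and let $b_k\in\{0,1\}$ denote the copy in mode $k$. With respect to $\widetilde\mu$, let $\xi_0$ be the constant density and let $\xi_k$ be the density proportional to $b_k|\psi_k|^2$, or $\xi_0$ if $\psi_k=0$. Draw $n'$ points from $\xi=\xi_0/2+\sum_k\xi_k/(2d)$ and observe the corresponding entries. For every $k$, let $\widehat Y_k(i)$ be the average over these same points of
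\begin{equation}\label{eq:joint}
\frac{p_k\,b_k\,\mathbf 1\{\omega_k=i\}}{\rho\,\xi}\,\{y-\G(\omega)\}\,\psi_k .
\end{equation}
Let $\widehat P_k$ project onto the span of the components of $\widehat Y_k$. Replace $Q_k$ by $(Q_k+\widehat P_k)/2$.
\end{enumerate}
Finally, run Step 2 once more with $\rho=1$ and with $Q_k$ replaced by $P_k$, and return $\G+\Y$. If the total cost of the seeds is about to exceed $n/4$, stop and return $\G$.

\subsection{Refinement under a Strong Signal}

\textbf{Algorithm 3} has a parameter $\gamma\in(0,1/2]$. Run Algorithm 1 five times, each with budget $\lfloor\gamma n/5\rfloor$. Let $\G$ be the output at the center of the smallest ball containing three of the outputs. If $\rank\M_t(\G)<r_t$ for some $t\neq o$, return $\G$. Otherwise let $U_t$ and $W_t$ be the column and row spaces of $\M_t(\G)$. The $U_t$ form a nested family. Define
\begin{equation}\label{eq:L}
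\cL=V_o\oplus\bigoplus_{t\ne o}(V_t\ominus U_t)\otimes W_t .
\end{equation}
We will see that this sum is orthogonal, so $\dim\cL=m_0$. Let $\phi$ be an orthonormal basis of $\cL$. Draw the remaining indices from the density $\xi=1-\gamma+\gamma|\phi|^2/m_0$. Return $\G+\widehat\beta^\top\phi$, where $\widehat\beta$ is the average of $\{y-\G(\omega)\}\phi(\omega)/\xi(\omega)$.

\medskip\noindent\textbf{Computation and implementation.}\quad
Every tensor computed above is a tree network with ranks $O(r_t)$, or a combination of at most $m+1$ such networks. Inner products, singular subspaces, truncations and the marginals of a squared network are obtained by contraction along the tree \cite{gras}. The densities are then sampled one coordinate at a time \cite{fv}. For fixed $\Delta$, each algorithm therefore uses a number of real arithmetic operations and matrix decompositions that is polynomial in $m$ and $n$. The full tensor is never formed.

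\section{Oracle Inequality}\label{sec:oracle}

The first result needs no low-rank assumption. Put $\Theta(\A)=\sum_{t\ne o}\tail_t(\A,r_t)$. This is at most $2d$ times the squared distance from $\A$ to the tensors with ranks at most $r_t$.

\begin{Theorem}[Oracle inequality]\label{th:oracle}
Let $\mu$ be any product probability measure, let the ranks be arbitrary, and let $\|\A\|_\infty\le B$. If $n\ge Cd^4m\ell$, then Algorithm 1 makes at most $n$ observations. Its output has ranks at most $r_t$ and satisfies
\[
\E\|\widehat\A-\A\|^2\le14\,d\,\Theta(\A)+\min\Big\{B^2,\ C_2d^4\,\frac{\sigma^2m+\tau^2r_+}{n}\Big\}.
\]
\end{Theorem}
\begin{proof}See Appendix \ref{pf:oracle}.\end{proof}

\begin{Remark}[Noiseless approximation]
Let $\sigma=0$, let $d$ be fixed, and let $0<\eta\le1$. Then $O(m\log(m/\eta)+\bar r/\eta)$ entries of any bounded tensor give an expected squared error of at most a constant times the best one, plus $\eta B^2$. The factors $m$ and $1/\eta$ do not multiply.
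\end{Remark}

\section{Minimax Optimality}\label{sec:minimax}

\subsection{Fixed Order}

\begin{Theorem}[Minimax lower bounds]\label{th:lower}\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\Risk_n\ge c_d\min\{B^2,\sigma^2m/n\}$, where $c_d>0$ depends only on $d$.
\item If $\ur\le n\le D/4$, then $\Risk_n\ge B^2\ur/(22n)$, even when $\sigma=0$.
\item Let $p=\max_kp_k$ and $p\,\ur\le n\le D/4$. If the indices are chosen, possibly at random, before any response is seen, then the worst-case risk over $\F(B)$ is at least $B^2p\,\ur/(22n)$.
\end{enumerate}
\end{Theorem}
\begin{proof}See Appendix \ref{pf:lower}.\end{proof}

For $n\le D$ we have $\log n\le\sum_k\sqrt{p_k}\le\sqrt{dm}$. Also $r_+\le2d\bar r\le2d\sqrt m$. For fixed $d$, the term $\sigma^2r_+\log n$ in Theorem \ref{th:oracle} is therefore $O(\sigma^2m)$, and the bounds match.

\begin{Corollary}[Exact rate]
If $Cd^4m\ell\le n\le D/4$, then
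\[
\Risk_n\asymp\min\Big\{B^2,\ \frac{\sigma^2m+B^2\bar r}{n}\Big\},
\]
with constants depending only on $d$ and $\bar r/\ur$. Algorithm 1 attains this rate.
\end{Corollary}

\subsection{Large Order}

Let $m_{\rm int}=m-\sum_kp_kr_k$ be the number of parameters at the internal nodes. It does not depend on the side lengths.

\begin{Theorem}[Upper bound for large order]\label{th:order}
Let $\A\in\F(B)$ and $n\ge Cd^6m\ell$. Then Algorithm 2 makes at most $n$ observations, and
\[
\E\|\widehat\A-\A\|^2\le C\,\frac{\sigma^2m\log^2d}{n}+Cd^{19}\,\frac{\sigma^2(m_{\rm int}+\bar r^3)+\tau^2\bar r}{n}.
\]
\end{Theorem}
\begin{proof}See Appendix \ref{pf:order}.\end{proof}

\begin{Theorem}[Lower bound for large order]\label{th:logd}
Let all $p_k=p$ and $\ur\ge2$. Then, for an absolute constant $c>0$,
\[
\Risk_n\ge c\min\{B^2,\ \sigma^2\,d\,p\,\ur\,\log d/n\}.
\]
\end{Theorem}
\begin{proof}See Appendix \ref{pf:logd}.\end{proof}

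Consider a binary tree with all ranks equal to $r\ge2$, and let $p\ge d^{19}(r^2+\tau^2/\sigma^2)$. Then $m\asymp dpr$, and the first term in Theorem \ref{th:order} dominates. This gives Theorem \ref{th:informal}(b). We have not tried to reduce the exponent $19$.

\subsection{The Sharp Constant}

Let $\lambda(\A)$ be the minimum over $t\ne o$ of the $r_t$th singular value of $\M_t(\A)$.

\begin{Theorem}[Upper bound with sharp constant]\label{th:sharp}
Let $\A\in\F(B)$, $\lambda(\A)\ge\lambda>0$ and $\gamma n\ge Cd^4m\ell$. With $\delta_n$ as in \eqref{eq:deltan}, Algorithm 3 satisfies
\[
\E\|\widehat\A-\A\|^2\le\frac{m_0\sigma^2}{(1-\gamma)^2n}+\frac{C}{\gamma^2}\Big(\frac{m_0\delta_n}{n}+\frac{d\,\delta_n^2}{\lambda^2}\Big).
\]
\end{Theorem}
\begin{proof}See Appendix \ref{pf:sharp}.\end{proof}

\begin{Theorem}[Matching lower bound]\label{th:sharplower}
Fix the tree and $r$. Let $r_t=r$ for $t\ne o$, and let all $p_k=p\to\infty$. Suppose $B\ge4r\lambda$ and $n\lambda^2/(\sigma^2p)\to\infty$. Under Gaussian noise, every sequential procedure has worst-case risk at least $(1-o(1))m_0\sigma^2/n$ over $\{\A\in\F(B):\lambda(\A)\ge\lambda\}$.
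\end{Theorem}
\begin{proof}See Appendix \ref{pf:sharplower}.\end{proof}

If in addition $\tau^2=O(\sigma^2p)$ and $n/(p\ell)\to\infty$, then $\delta_n=O(\sigma^2p/n)$. Letting $\gamma\to0$ slowly in Theorem \ref{th:sharp} gives Theorem \ref{th:informal}(c).

\section{Discussion}\label{sec:discussion}

With sequentially chosen entries, importance sketching works in every tree format, at a cost polynomial in the order. For fixed order it is minimax optimal, with sample size nearly proportional to the number of parameters. These results depend on control of the design. They do not lower the sample size needed under the Gaussian design of \cite{islet}.

Three questions remain. A factor $\log d$ separates Theorems \ref{th:order} and \ref{th:logd}. Algorithm 2 shares observations only among the leaves, so for short modes our best bound loses a power of $d$. Finally, the procedures take the tree, the ranks, $B$ and $\sigma$ as given, and we have not studied their numerical performance.

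\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{th:oracle}}\label{pf:oracle}

In Steps 1 and 2 we condition on the estimate $\G$ at the start of a round and put $v=\|\cH\|^2+\delta$. We first ignore the cap on the cost.

\medskip\noindent\textbf{Step 1: the sketching directions.}
Fix $t\ne o$ and condition on $V_t$. Let $g(z)$ be the coefficient vector of $P_{V_t}\cH_z$. The vector \eqref{eq:sketch} has mean $g(z)$ and second moment at most $q(\|\cH_z\|^2+\sigma^2)$. A sketch $\widehat g$ is therefore unbiased, and
\begin{equation}\label{eq:sketchvar}
\E|\widehat g-g(z)|^2\le\|\cH_z\|^2+\delta,\qquad \E|\widehat g|^2\le2(\|\cH_z\|^2+\delta).
\end{equation}
By Lemma \ref{lm:pivot}, $\widehat\Sigma_t$ has mean $\Sigma_t=\int gg^\top d\mu$, and
\[
\E\|\widehat\Sigma_t-\Sigma_t\|_F^2\le\frac4{N_t}\E\big[w^2(\|\cH_z\|^2+\delta)^2\big]\le\frac{Cv^2}{N_t}.
\]
Let $\widehat\Pi$ and $\Pi$ project onto the leading $\min\{2r_t,q\}$ eigenvectors of $\widehat\Sigma_t$ and $\Sigma_t$. Then $\tr\{(\Pi-\widehat\Pi)\widehat\Sigma_t\}\le0$ and $\|\Pi-\widehat\Pi\|_F\le2\sqrt{r_t}$. Hence
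\[
\|(P_{V_t}-P_{U_t})\cH\|^2=\tr\{(I-\widehat\Pi)\Sigma_t\}\le\tail_t(P_{V_t}\cH,2r_t)+2\sqrt{r_t}\,\|\widehat\Sigma_t-\Sigma_t\|_F .
\]
Since $\rank\M_t(\G)\le r_t$, the first term on the right is at most $\tail_t(\A,r_t)$. The second has mean at most $Cv/(\sqrt{C_1}d^2)$. At the root, \eqref{eq:sketchvar} gives $\E\|\widehat\cH-P_{V_o}\cH\|^2\le v/N_o$. By Lemma \ref{lm:nested}, for a large enough integer $C_1$,
\begin{equation}\label{eq:sweep}
\E\|\widehat\cH-\cH\|^2\le\Theta(\A)+\frac{v}{64d}.
\end{equation}

\noindent\textbf{Step 2: one round.}
Let $\Y=\G+\widehat\cH$. We have $\tail_t(\Y,r_t)\le2\tail_t(\A,r_t)+2\|\Y-\A\|^2$. Thus \eqref{eq:round} gives
\[
\|\round(\Y)-\A\|^2\le4\Theta(\A)+8d\|\Y-\A\|^2 .
\]
By \eqref{eq:sweep}, this has mean at most $10d\Theta(\A)+v/8$. The rescaling is a projection onto a ball that contains $\A$, so it does not increase the error.

Since $\delta\ge\delta_n\ge2B^2/n$, Lemma \ref{lm:pivot} bounds the expected cost of a pivot by $C\tau^2/\delta$. Since $\dim V_t\le2^\Delta q_t$, a sketch costs at most $Cq_t(1+\sigma^2/\delta)$. Multiplying by $N_t$ and summing proves \eqref{eq:cost}. By Markov's inequality the round is abandoned with probability at most $1/8$. The actual new estimate $\G^+$ therefore satisfies
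\[
\E\|\G^+-\A\|^2\le10d\,\Theta(\A)+\tfrac14(\|\cH\|^2+\delta).
\]

\noindent\textbf{Step 3: all rounds.}
By induction, the risk after $j$ rounds is at most $14d\Theta(\A)+2^{-j}B^2$. When the algorithm stops, $2^{-j}B^2\le\min\{B^2,\delta_n\}$. This is the stated bound.

It remains to add up the costs. The sum of $1/\delta$ over the rounds is at most $2/\delta_n$. In a round with $\delta\le\sigma^2$, the term $m$ in \eqref{eq:cost} is at most $\sigma^2m/\delta$. There are at most $C\ell$ other rounds. The total cost is thus at most $Cd^4m\ell+Cn/C_2$. This is at most $n$ when $C_2$ and the constant in the hypothesis are large. \qed

\subsection{Proof of Theorem \ref{th:lower}}\label{pf:lower}

For a sequential design with Gaussian noise, the chain rule gives
\begin{equation}\label{eq:KL}
\mathrm{KL}(\mathbb P_\A\|\mathbb P_{\A'})=\frac1{2\sigma^2}\,\E_\A\sum_{j\le n}\{\A(\omega_j)-\A'(\omega_j)\}^2 .
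\end{equation}

(a) Let the node $t^*$ maximize $q_tr_t$, and put $K=q_{t^*}r_{t^*}\ge m/(2d)$. Identify each node $e\ne o$ with the edge to its parent. Call the modes separated from $t^*$ by this edge its \emph{far side}. We construct labels $a_e\in[r_e]$ that depend only on the far side of $e$ and take each value with probability at least $c_d/r_e$.

Proceed inductively towards $t^*$. Let $t$ be the far endpoint of $e$. Its other edges, or its coordinate if $t$ is a leaf, carry independent labels with $q_tr_t/r_e\ge r_e$ joint values. Enumerate these values and let $a_e$ be the result modulo $r_e$. Each residue receives at least a fraction $1/(2r_e)$ of the joint values, which proves the probability bound.

The labels at $t^*$, together with its coordinate if it is a leaf, split $\Omega$ into $K$ cells of mass at least $c_d/K$. A tensor that is constant on cells depends on the far side of $e$ only through $a_e$. It therefore has ranks at most $r_t$. Give the cells the values $\pm\beta$, where $\beta^2=\min\{B^2,K\sigma^2/(4n)\}$. By \eqref{eq:KL}, the divergence caused by flipping one sign, averaged over cells and sign patterns, is at most $2\beta^2n/(K\sigma^2)\le1/2$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/2$. Assouad's argument \cite{tsy} then shows that any estimator has the wrong average sign on at least $K/4$ cells in expectation. Each such cell contributes at least $c_d\beta^2/K$ to the loss.

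(b) A \emph{box} is a product set, and its indicator has rank one. For any $1<x\le D$ there are $K\in[x,2x]$ disjoint boxes of mass at least $1/(2K)$. To see this, choose $j\ge0$ with $p_1\cdots p_j<x\le p_1\cdots p_{j+1}$, and let $l=\lceil x/(p_1\cdots p_j)\rceil$. Fix the first $j$ coordinates, and restrict the next one to one of $l$ disjoint intervals of length $\lfloor p_{j+1}/l\rfloor$.

Take $x=4n$. Select $\ur$ of the boxes uniformly at random, give them independent values $\pm B$, and let $\A=0$ elsewhere. We may reveal the exact value on every queried box, and we may assume that exactly $n$ distinct boxes are queried. By exchangeability, the expected number of selected boxes among them is $\ur n/K\le\ur/4$. The posterior mean is zero on every other box. The Bayes risk is therefore at least $\frac34\ur B^2/(2K)\ge B^2\ur/(22n)$.

(c) Assume $p=p_1$. Take $K\in[4n/p,8n/p]$ disjoint boxes in the other modes, as in (b). Select $\ur$ of them at random. For each selected box $E$ and each $i\in[p]$, give the cell $\{i\}\times E$ an independent value $\pm B$. The result is a sum of $\ur$ rank-one tensors. The design is independent of the selection and misses at least $3pK/4$ of the $pK$ cells. A missed cell has posterior mean zero, has mass at least $1/(2pK)$, and is nonzero with probability $\ur/K$. The Bayes risk is at least $3B^2\ur/(8K)\ge B^2p\,\ur/(22n)$. \qed

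\subsection{Proof of Theorem \ref{th:order}}\label{pf:order}

If $\delta_*>B^2$, the zero estimator satisfies the bound. Otherwise put $v=\|\cH\|^2+\delta_*$ and $s=2\bar rJ$. Throughout, $\rank Q_k\le s$. By Theorem \ref{th:oracle},
\begin{equation}\label{eq:pilot}
d^{-4}\,\E v\le C(\sigma^2m+d^{14}\tau^2\bar r)/n .
\end{equation}
We ignore the cap on the seeds until the end. In Steps 2--4, expectations are conditional on the pilot and on the earlier stages.

\medskip\noindent\textbf{Step 1: a potential.}
Let $\Phi_k=(1-\rho)I+\rho Q_k$ and
\[
\mathcal E=\Big\langle\cH,\Big(I-\bigotimes_k\Phi_k\Big)\cH\Big\rangle .
\]
Initially $\mathcal E\le d2^{-J}\|\cH\|^2\le d^{-4}v$. A stage replaces $(\rho,Q_k)$ by $(2\rho,(Q_k+\widehat P_k)/2)$. It therefore replaces $\Phi_k$ by $\Phi_k-\rho(I-\widehat P_k)$, which lies between $0$ and $\Phi_k$. Changing one factor at a time shows that $\mathcal E$ increases by at most
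\begin{equation}\label{eq:increment}
\rho\sum_k\big\langle\cH,\{(I-\widehat P_k)\otimes\Phi_{-k}\}\cH\big\rangle .
\end{equation}
After the last stage $\Phi_k=Q_k\preceq P_k$, so $\|\cH-(\bigotimes_kP_k)\cH\|^2\le\mathcal E$. The factor $\rho$ in \eqref{eq:increment} will cancel the factor $1/\rho$ in the variance of \eqref{eq:joint}.

\medskip\noindent\textbf{Step 2: the small grid.}
We claim that
\begin{equation}\label{eq:small}
\E\|R\cH-\Y\|^2\le C(d^{-5}v+\delta'),\qquad \delta'=d^{18}\,\frac{\sigma^2(m_{\rm int}+\bar r^3)+\tau^2\bar r}{n}.
\end{equation}
Let $M_k$ be multiplication by $\widehat\mu_k/\mu_k$. Then $\E M_k=I$ by Lemma \ref{lm:pivot}, and $\E M'_k=I$. The pairs $(M_k,M_k')$ are independent across modes. Since $|\phi|^2/\zeta_k\le2s$, every $u\in L^2(\mu_k)$ satisfies
\begin{equation}\label{eq:quad}
\E\|P_k(M_k'-I)u\|^2\le\frac{2s}{N''}\|u\|^2=\frac{2}{d^7s}\|u\|^2 .
\end{equation}
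We have $R_k^*R_k=(1-\rho)M_k+\rho Q_k$ and $R_k'^*R_k'=(1-\rho)M_k+\rho M_k'Q_kM_k'$. Together with \eqref{eq:quad}, this gives
\[
\E R_k^*R_k\preceq I,\qquad \E R_k'^*R_k'\preceq(1+2d^{-7})I,\qquad \E(R_k-R_k')^*(R_k-R_k')\preceq2d^{-7}I .
\]
Telescope $R-R'$ into $d$ tensor products and use independence. This yields $\E\|(R-R')\cH\|^2\le Cd^{-5}\|\cH\|^2$.

Let $\theta_k=\|P_kM_k'P_k\|_{\rm op}$. Then $M_k'Q_kM_k'\preceq M_k'P_kM_k'\preceq\theta_kM_k'$, and hence
\[
\|R'\cH-\Y\|^2=\|R'(\A-\widetilde\A)\|^2\le\int(\A-\widetilde\A)^2d\bar\mu .
\]
Summing \eqref{eq:quad} over a basis of the range of $P_k$ gives $\E(\theta_k-1)_+^2\le2d^{-7}$. Also $|\mu_k'|\le2$ and $\E|\mu_k'|=\E|\widehat\mu_k|=1$. Thus $\E|\bar\mu|\le(1+3d^{-3})^d\le C$.

The restriction of $\A$ to the support of $\bar\mu$ has ranks at most $r_t$. The number of parameters on this grid is at most $m$, and also at most $m_{\rm int}+d\bar r(N'+N'')\le m_{\rm int}+Cd^{13}\bar r^3$. Since $n'\ge cn/d$, Theorem \ref{th:oracle} applies conditionally on $\bar\mu$. It bounds the mean of the last integral by $C|\bar\mu|\delta'$. This proves \eqref{eq:small}. The argument also covers the final run, where $\rho=1$, there are no seeds, and $R=\bigotimes_kP_k$.

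\medskip\noindent\textbf{Step 3: the seeds.}
Fix a mode $l$. Let $\Psi\succeq0$ be a random operator on the other modes, independent of $M_l$, with $\E\Psi\preceq I$. Let $O$ be a contraction on those modes, which may depend on all the data. We claim that
\begin{equation}\label{eq:seeds}
\E\big|\big\langle\Psi^{1/2}\cH,\{(M_l-I)\otimes O\}\Psi^{1/2}\cH\big\rangle\big|\le Cd^{-6}v .
\end{equation}
Let $P$ project onto the column space of $\M_l(\cH)$. Let $\varphi$ be an orthonormal basis of this space, which has dimension at most $2\bar r$. Since $P\cH=\cH$, we may replace $M_l-I$ by $\Xi=P(M_l-I)P$. The coefficients of $PM_l\cH$ are an average of $N'$ copies of $w\,\varphi(z)\otimes\cH_z$. Lemma \ref{lm:pivot} therefore gives
\[
\E\|\Xi\cH\|^2\le\frac1{N'}\E\big[w^2|\varphi(z)|^2\|\cH_z\|^2\big]\le\frac{Cv\bar r}{N'}=Cd^{-12}v .
\]
The inner product in \eqref{eq:seeds} is at most $\|\Psi^{1/2}\cH\|\,\|\Psi^{1/2}\Xi\cH\|$ in absolute value. The Cauchy--Schwarz inequality and the independence of $\Psi$ and $\Xi$ now give \eqref{eq:seeds}.

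\medskip\noindent\textbf{Step 4: one stage.}
Put $\widehat\Phi_l=R_l^*R_l=\Phi_l+(1-\rho)(M_l-I)$. In the $k$th inner product of \eqref{eq:increment}, replace $\Phi_l$ by $\widehat\Phi_l$ one mode $l\ne k$ at a time. By \eqref{eq:seeds} with $O=I-\widehat P_k$, this changes its mean by at most $Cd^{-5}v$. The result is $\|(I-\widehat P_k)R_{-k}\cH\|^2$.

Let $\Pi$ project onto the span of $W_k$, and define
\[
Y_k(i)=\langle R_{-k}\cH(i,\cdot),W_k\rangle=\int\cH(i,\cdot)\,\psi_k\,d\widetilde\mu_{-k}.
\]
Since $(I-\widehat P_k)\widehat Y_k=0$,
\begin{equation}\label{eq:split}
\|(I-\widehat P_k)R_{-k}\cH\|^2\le\|\widehat Y_k-Y_k\|^2+\|(I-\Pi)R_{-k}\cH\|^2 .
\end{equation}

Consider the last term. By polar decomposition, $R_{-k}^*(I-\Pi)R_{-k}=\widehat\Phi_{-k}^{1/2}O\widehat\Phi_{-k}^{1/2}$ for a contraction $O$. By \eqref{eq:seeds} with $l=k$, we may insert $M_k$ in mode $k$ of this quadratic form at an expected cost of $Cd^{-6}v$. Since $\rho\le1/2$, we have $M_k\preceq2R_k^*R_k$. Since $(I-\Pi)\Y=0$, the new quadratic form is at most
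\[
2\|(I-\Pi)R\cH\|^2\le2\|R\cH-\Y\|^2 ,
\]
which is controlled by \eqref{eq:small}.

Now consider the first term on the right of \eqref{eq:split}. Given the seeds and $\Y$, the variable \eqref{eq:joint} has mean $Y_k(i)$, because $\widetilde\mu_k(i,1)=\rho/p_k$. As $\Lambda_{-k}$ is a contraction, $\int b_k|\psi_k|^2d\widetilde\mu\le2\rho r_k$. Hence $\xi\ge1/(2|\widetilde\mu|)$ and $\xi\ge b_k|\psi_k|^2/(4d\rho r_k)$. The second moment of \eqref{eq:joint}, as a function of $i$ in $L^2(\mu_k)$, is thus at most
\[
\frac{p_k}{\rho^2}\int\frac{(\sigma^2+\cH^2)\,b_k|\psi_k|^2}{\xi}\,d\widetilde\mu\le\frac{4p_kr_k}{\rho}\Big(\sigma^2|\widetilde\mu|+d\int\cH^2d\widetilde\mu\Big).
\]
The seeds are unbiased and independent across modes, so $\E|\widetilde\mu|=1$ and $\E\int\cH^2d\widetilde\mu=\|\cH\|^2$. Altogether, the mean of \eqref{eq:increment} is at most
\[
\frac{4m}{n'}(\sigma^2+dv)+C\rho\,(d^{-4}v+d\delta').
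\]

\noindent\textbf{Step 5: conclusion.}
There are $J$ stages, and the values of $\rho$ sum to less than one. The hypothesis on $n$ gives $J^2md/n\le Cd^{-4}$. Steps 1, 2 and 4 therefore yield, for the final $\Y$,
\[
\E\|\cH-\Y\|^2\le CJ^2\sigma^2m/n+Cd^{-4}\,\E v+Cd\delta'.
\]
Given the pilot, the expected cost of all seeds is at most $CJdN'\tau^2/\delta_*$. This is at most $n/(4d^4)$ for large $C_3$. The cap is thus reached with conditional probability at most $d^{-4}$, which adds at most $d^{-4}\E v$ to the risk. Now apply \eqref{eq:pilot}. The number of observations is at most $n/4+n/4+(2J+1)n'\le n$. \qed

\subsection{Proof of Theorem \ref{th:logd}}\label{pf:logd}

Since $m\ge dp\,\ur$, Theorem \ref{th:lower}(a) covers all $d$ below any absolute constant. So let $d$ be large, and put $h=\lfloor\ur/2\rfloor$. In the first mode choose $2h$ disjoint sets $E_a,E_a'$, $a\in[h]$, each of mass at least $1/(4h)$. For an array of angles $\vartheta$, put
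\[
F_a=\exp\Big(\mathrm i\sum_{k\ge2}\vartheta_{a,k,\omega_k}\Big).
\]
Let $\A_\vartheta$ equal $\beta\operatorname{Re}F_a$ if $\omega_1\in E_a$, equal $\beta\operatorname{Im}F_a$ if $\omega_1\in E_a'$, and vanish otherwise. This is a sum of $2h$ complex rank-one tensors, so $\A_\vartheta\in\F(\beta)$.

Fix $\vartheta'$, and let $\vartheta$ have independent uniform entries. Put
\[
z_{a,k}=\frac1p\sum_{i\le p}\exp\{\mathrm i(\vartheta_{a,k,i}-\vartheta'_{a,k,i})\},\qquad Z_a=\prod_{k\ge2}|z_{a,k}| .
\]
Then $\|\A_\vartheta-\A_{\vartheta'}\|^2\ge\beta^2(2h)^{-1}\sum_a(1-Z_a)$.

Group the terms of each $z_{a,k}$ into $\lfloor p/2\rfloor$ pairs, and let $\alpha$ denote half the difference of the two angles in a pair. The triangle inequality gives
\[
1-|z_{a,k}|\ge\frac2p\sum_{\text{pairs}}(1-|\cos\alpha|)\ge\frac1p\sum_{\text{pairs}}\sin^2\alpha .
\]
If $Z_a\ge1/2$, then $\sum_k(1-|z_{a,k}|)\le1$. In that case a sum of $(d-1)\lfloor p/2\rfloor\ge dp/6$ independent variables $\sin^2\alpha$ is at most $p$. Since $\E e^{-d\sin^2\alpha}\le\int_0^1e^{-dx^2}dx\le d^{-1/2}$, Markov's inequality gives
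\[
\mathbb P(Z_a\ge1/2)\le e^{dp}d^{-dp/12}.
\]
The $Z_a$ are independent. For large $d$, the probability that at least half of them are at least $1/2$ is therefore at most $e^{-H}$, where $H=c\,hdp\log d$. Outside this event, $\|\A_\vartheta-\A_{\vartheta'}\|^2\ge\beta^2/8$.

A maximal family with pairwise squared distances at least $\beta^2/8$ thus has at least $e^H$ members. By \eqref{eq:KL}, each member has divergence at most $n\beta^2/(2\sigma^2)$ from the zero tensor. Take $\beta^2=\min\{B^2,\sigma^2H/(2n)\}$. Fano's inequality \cite{tsy} gives $\Risk_n\ge c\beta^2$. \qed

\subsection{Proof of Theorem \ref{th:sharp}}\label{pf:sharp}

By Theorem \ref{th:oracle}, each of the five outputs has risk at most $\eta=C\delta_n/\gamma$. If three of them are within $\sqrt x$ of $\A$, then the selected one is within $3\sqrt x$. With $\cH=\A-\G$, Markov's inequality gives $\mathbb P(\|\cH\|^2>9x)\le10(\eta/x)^3$. Hence $\E\|\cH\|^2\le C\eta$ and $\E\|\cH\|^4\le C\eta^2$.

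If some rank of $\G$ is deficient, then $\|\cH\|\ge\lambda$, and the loss is at most $\|\cH\|^4/\lambda^2$. Suppose that no rank is deficient. In the notation of Lemma \ref{lm:nested}, $\Pi_t\G=\G$, so $W_t$ lies in the range of $\Pi_t$. The sum \eqref{eq:L} is therefore orthogonal, and
\[
I-P_\cL=\sum_{t\ne o}(P_{V_t}-P_{U_t})(\Pi_t-P_{W_t})
\]
is a sum of mutually orthogonal projections. Write $A=\M_t(\A)$ and $H=\M_t(\cH)$, and let $A^+$ be the pseudoinverse of $A$. From $A=AA^+A$ we get
\[
(I-P_{U_t})A(I-P_{W_t})=(I-P_{U_t})HA^+H(I-P_{W_t}).
\]
Since $\|A^+\|_{\rm op}\le1/\lambda$, it follows that $\|\A-P_\cL\A\|^2\le2d\|\cH\|^4/\lambda^2$.

Given $\G$, the output has mean $\G+P_\cL\cH=P_\cL\A$, because $\G\in V_o$. At least $(1-\gamma)n$ observations remain, so its variance is at most
\[
\frac1{(1-\gamma)n}\int\frac{(\sigma^2+\cH^2)|\phi|^2}{\xi}\,d\mu\le\frac{m_0}{(1-\gamma)n}\Big(\frac{\sigma^2}{1-\gamma}+\frac{\|\cH\|^2}{\gamma}\Big).
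\]
Add the squared bias and take expectations. \qed

\subsection{Proof of Theorem \ref{th:sharplower}}\label{pf:sharplower}

Let $j$ range over $-\frac{r-1}2,-\frac{r-3}2,\dots,\frac{r-1}2$, and define the real tensor
\[
\A_0(\omega)=2\lambda\sum_j\exp\Big(\frac{2\pi\mathrm ij}{p}\sum_k\omega_k\Big).
\]
Every matricization of $\A_0$ has $r$ nonzero singular values, all equal to $2\lambda$, and $\|\A_0\|_\infty\le2r\lambda$. Write $\A_0$ in Tucker form with real factors $U_k$ whose columns are orthonormal in $L^2(\mu_k)$. The singular spaces have complex orthonormal bases of modulus one. Hence $|U_k(i)|^2=r$ for all $i$, and the same identity holds for the row spaces.

Choose $a$ with $\sigma/\sqrt n\ll a\ll\lambda/\sqrt p$. For $x=(x_{k,i,b})\in[-a,a]^{dpr}$, obtain $\A_x$ by adding $\sqrt p\,x_{k,i,b}/(2\lambda)$ to the $(i,b)$ entry of $U_k$. This does not increase any rank, and $\|\A_x-\A_0\|_\infty=o(\lambda)$. So $\A_x$ belongs to the class in the theorem. Moreover,
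\[
\partial_{k,i,b}\A_x(\omega)=\sqrt p\,\mathbf 1\{\omega_k=i\}\,\{W_{k,b}(\omega_{-k})+o(1)\}
\]
uniformly, where $W_k$ is an orthonormal basis of the row space of $\M_k(\A_0)$. Therefore $|\nabla\A_x(\omega)|^2=(1+o(1))dpr$ for every $\omega$. Whatever the design, the Fisher information $\mathcal I(x)$ has trace at most $(1+o(1))n\,dpr/\sigma^2$.

For $\iota=(k,i,b)$, let $\chi_\iota$ be the result of projecting mode $k$ of $\partial_\iota\A_0$ orthogonally to the columns of $U_k$. These tensors form a Parseval frame for the orthogonal sum of the spaces $U_k^\perp\otimes\operatorname{span}W_k$. Put $f_\iota(x)=\langle\A_x,\chi_\iota\rangle$ and $\widehat f_\iota=\langle\widehat\A,\chi_\iota\rangle$. Then
\[
\sum_\iota\{\widehat f_\iota-f_\iota(x)\}^2\le\|\widehat\A-\A_x\|^2,\qquad \partial_\iota f_\iota=1-r/p+o(1).
\]
Give the coordinates of $x$ independent priors with density $a^{-1}\cos^2(\pi x/2a)$ on $[-a,a]$. The multivariate van Trees inequality \cite{gl} states that
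\[
\E\sum_\iota\{\widehat f_\iota-f_\iota(x)\}^2\ge\frac{(\sum_\iota\E\,\partial_\iota f_\iota)^2}{\E\tr\mathcal I(x)+dpr\,\pi^2/a^2}.
\]
The right side is at least $(1-o(1))dpr\,\sigma^2/n$, and $m_0=dpr+O(1)$. \qed

\section{Technical Lemmas}

\begin{Lemma}[Nested projections]\label{lm:nested}
Consider a nested family, and order the nodes $t\ne o$ with children before parents. Let $\Pi_t$ be the product of the $P_{U_e}$ over the earlier nodes $e$ that are disjoint from $t$. Then
\[
I=P_{V_o}+\sum_{t\ne o}(P_{V_t}-P_{U_t})\Pi_t
\]
is a sum of mutually orthogonal projections. In particular, $\|\Y-P_{V_o}\Y\|^2\le\sum_{t\ne o}\|(P_{V_t}-P_{U_t})\Y\|^2$.
\end{Lemma}
\begin{proof}
The $P_{U_t}$ commute, since any two of them act on disjoint modes or have nested ranges. Their partial products decrease from $I$ to $P_{V_o}$. A node before $t$ is either disjoint from $t$ or a descendant of $t$, and the product over the descendants is $P_{V_t}$. The decrement at $t$ is therefore $(P_{V_t}-P_{U_t})\Pi_t$.
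\end{proof}

The next lemma accepts a noisy entry with probability roughly proportional to its square. On average it is much cheaper than estimating the entry.

\begin{Lemma}[A sequential test]\label{lm:test}
Let $L\ge1$ be an integer. Suppose $u\in[-1,1]$ can be observed repeatedly with independent centered errors of variance at most $\kappa^2$. There is a randomized test whose success probability $\alpha$ satisfies
\[
c(u^2+4^{-L})\le\alpha\le C(u^2+4^{-L}).
\]
Its expected number of observations is at most $C(1+\kappa^2L)(1+2^L|u|)$.
\end{Lemma}
\begin{proof}
Choose the level $j\in[L]$ with probability $4^{-j}$, and fail with the remaining probability. Put $b_j=\lceil1+32\kappa^24^j\rceil$. For $i=1,\dots,L-j$, average $2^ib_j$ new observations, and fail at once if the average has absolute value below $2^{-j}$. Succeed if no failure occurs. By Chebyshev's inequality, the $i$th average deviates from $u$ by $2^{-j-1}$ or more with probability at most $2^{-i}/8$.

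Level $L$ always succeeds, so $\alpha\ge4^{-L}$. For $u\ne0$, let $j\ge1$ be the least integer with $|u|\ge\frac32 2^{-j}$. Then $u^2\le9\cdot4^{-j}$. If $j\le L$, level $j$ succeeds with conditional probability at least $7/8$. If $j>L$, then $u^2\le3\cdot4^{-L}$. This proves the lower bound.

Call a level $j$ \emph{active} if $|u|>2^{-j-1}$. The active levels have total probability at most $Cu^2$. At an inactive level, each average passes with probability at most $1/16$. These levels contribute at most $\sum_j4^{-j}16^{-(L-j)}\le C4^{-L}$ to $\alpha$.

Finally, $4^{-j}b_j\le32(4^{-j}+\kappa^2)$. An inactive level uses at most $b_j\sum_i2^i16^{1-i}\le3b_j$ observations on average. These levels contribute at most $C(1+\kappa^2L)$ in total. An active level uses at most $2^{L-j+1}b_j$ observations, and the sum of $2^{-j}$ over the active levels is at most $4|u|$. They contribute at most $C(1+\kappa^2)2^L|u|$.
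\end{proof}

\begin{Lemma}[Weighted pivots]\label{lm:pivot}
Let $\|\A\|_\infty\le B$, $\|\G\|\le B$, $0<\delta\le B^2$ and $v=\|\cH\|^2+\delta$. For every function $f\ge0$, a weighted pivot satisfies
\[
\E[w\,f(z)]=\int f\,d\mu_S,\qquad \E[w^2f(z)]\le Cv\int\frac{f(z)}{\|\cH_z\|^2+\delta}\,d\mu_S(z).
\]
Its expected cost is at most $C\{B^2+\sigma^2\log(2B^2/\delta)\}/\delta$.
\end{Lemma}
\begin{proof}
We have $\cH^2\le\Gamma$, $2B^2\le Z\le4B^2$, $\Gamma\ge Z/2$ and $4^{-L}\asymp\delta/Z$. Let $\alpha(\omega)$ be the success probability of a trial at $\omega$. Lemma \ref{lm:test} gives $\nu\alpha\asymp(\cH^2+\delta\Gamma/Z)/Z$. Therefore
\[
a:=\int\nu\alpha\,d\mu\asymp\frac vZ,\qquad \pi(z):=\int(\nu\alpha)(x,z)\,d\mu_{S^c}(x)\ge c\,\frac{\|\cH_z\|^2+\delta}{Z}.
\]
The pivot $z$ has density $\pi/a$. Given $z$, the count $K$ is geometric with success probability $\pi(z)/\nu(z)$. Hence $K/\nu(z)$ has mean $1/\pi(z)$ and second moment at most $2/\pi(z)^2$.

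The independent count $K'$ satisfies $\mathbb P(K'=k)=\binom{k-1}2a^3(1-a)^{k-3}$. Summing gives
\[
\E\frac2{K'-1}=a,\qquad \E\Big(\frac2{K'-1}\Big)^2\le\E\frac4{(K'-1)(K'-2)}=2a^2 .
\]
Thus $\E[wf(z)]=\int f\,d\mu_S$ and $\E[w^2f(z)]\le4a\int(f/\pi)\,d\mu_S$. This proves the two moment claims.

Let $\bar c$ be the mean cost of a trial drawn from $\nu$, and let $\bar c(z)$ be its conditional mean given $z$. By the Cauchy--Schwarz inequality, $2^L\int\nu|u|\,d\mu\le2\|\cH\|/\sqrt\delta\le v/\delta$. Lemma \ref{lm:test} then gives $\bar c\le C(1+\sigma^2L/B^2)v/\delta$. By Wald's identity, parts (i) and (iii) have expected costs $\bar c/a$ and $3\bar c/a$. Part (ii) has expected cost
\[
\int\frac{\pi(z)}a\cdot\frac{\bar c(z)\nu(z)}{\pi(z)}\,d\mu_S(z)=\frac{\bar c}a .
\]
The total is $5\bar c/a\le C(B^2+\sigma^2L)/\delta$, and $L\le C\log(2B^2/\delta)$.
\end{proof}

\end{document}
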